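\documentclass[9pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{remark}[thm]{Remark}

\newcommand{\mR}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cPt}{\tilde{\mathcal P}}
\newcommand{\cS}{{\mathcal S}}

\begin{document}

\title{Optimal steering of a linear stochastic system\\
between Gaussian distributions: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a linear stochastic system in which control and noise enter through the same matrix. Chen, Georgiou and Pavon proved that, under controllability, there is a unique control of least energy that carries one nondegenerate zero-mean Gaussian distribution to another in a given time, and they found it in closed form. We give a short proof of this theorem. The optimal state is written down as a deterministic matrix times a martingale, and the excess energy of any competing control is shown to be a sum of two squares. The argument involves no Riccati equation, no covariance equation and no second-order It\^o formula, and it requires only that the Gramian of the whole interval be nonsingular. We then recover the coupled Lyapunov equations of the original statement, determine exactly when they have a nonsingular solution, and deduce that the optimal law minimizes relative entropy.
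\end{abstract}

\section{Introduction}

In tasks such as cooling an oscillator or landing a vehicle, the specification concerns the spread of the state at a final time. The basic result on meeting such a specification at least cost is due to Chen, Georgiou and Pavon \cite[Theorem 8]{CGP}. It concerns a controllable linear system with noise in the control channels, and nondegenerate Gaussian distributions at the two ends of a finite interval. It states that the minimum-energy control exists, is unique, and is a linear state feedback with an explicit gain. The optimal evolution is also the Schr\"odinger bridge between the two distributions \cite[Theorem 10]{CGP}.

The proof in \cite{CGP} completes squares by means of It\^o's formula and a Riccati equation. It then introduces a second Riccati equation, inverts both, solves the resulting boundary value problem and examines its solutions for finite escape time. A Hamiltonian version allows for a state cost \cite{CGP3} and underlies recent extensions \cite{CIH}. A different route starts from entropic transport between Gaussian measures \cite{JMPC,ADM} and interpolates with pinned processes \cite{BHCK,ZS}; to return to the control problem one then needs a change of measure, as in \cite{DP}.

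The shortest derivation known to us is that of Liu and Tsiotras \cite[Section V]{LT}, obtained on the way to a result for general noise channels. It rests on four lemmas: the completion of squares, the solution of the Riccati equation with its interval of existence, the closed-loop transition matrix, and the solution of the covariance equation. An integration then leads to a quadratic matrix equation.

The purpose of this paper is to reach that quadratic equation directly. We do not look for a feedback gain. For each matrix $K>0$ we write down a control as a function of the noise, and the product rule gives its trajectory. Optimality is checked at the final time alone, by one conditional expectation. This removes the Riccati equation and its solution theory, the covariance equation, and It\^o's formula along competing trajectories. The complete proof consists of Propositions \ref{prop:suff} and \ref{prop:family} and equation \eqref{eq:K}. From stochastic calculus it uses only integrals of deterministic functions against a Wiener process, and integration by parts. It also asks for less than \cite{CGP,LT}, where controllability is assumed on every subinterval.

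Several ingredients are borrowed. The normalization \eqref{eq:z}, the quadratic equation \eqref{eq:quad} and its root, and the observation that quadratic terminal terms are fixed by the constraint come from \cite{CGP}. The matrix \eqref{eq:D} is the closed-loop transition matrix of \cite[Lemma 3]{LT}; that paper also proves its invertibility, under the stronger hypothesis, and evaluates an integral equivalent to \eqref{eq:int}. That entropy-minimizing drifts are martingales goes back to F\"ollmer \cite{F}, see also \cite{Le}. Proposition \ref{prop:suff} adapts the convexity argument behind the stochastic maximum principle \cite{Bi}. Treating each noise increment as a new initial condition is an idea used in discrete time in \cite{GT}. Our contribution is the short proof that results from combining them.

Section \ref{sec:problem} states the problem and a sufficient condition for optimality. Section \ref{sec:exist} constructs the control, proves the theorem and translates it into the form given in \cite{CGP}. Section \ref{sec:entropy} treats relative entropy, and Section \ref{sec:examples} contains two examples.

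\section{Problem formulation and a sufficient condition}\label{sec:problem}

Let $A(\cdot)$ and $B(\cdot)$ be continuous on $[0,T]$, with values in $\mR^{n\times n}$ and $\mR^{n\times m}$, and consider
\begin{equation}\label{eq:x}
dx^u=A(t)x^u\,dt+B(t)\,(u\,dt+dw),\quad x^u(0)=\xi.
\end{equation}
Here $w$ is a standard $m$-dimensional Wiener process with respect to a filtration $(\cF_t)$, and $\xi$ is $\cF_0$-measurable, hence independent of $w$. Let $\rho_0$ and $\rho_T$ be the zero-mean Gaussian distributions with covariances $\Sigma_0>0$ and $\Sigma_T>0$, and let $\xi$ have distribution $\rho_0$. We denote by $\cU$ the set of progressively measurable controls $u$ for which
\[
J(u):=\E\int_0^T\|u(t)\|^2dt<\infty
\]
and $x^u(T)$ has distribution $\rho_T$. Controls that agree for almost every $(t,\omega)$ are identified.

\begin{problem}\label{problem}
Show that $\cU$ is not empty and find the minimizers of $J$ over $\cU$.
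\end{problem}

In \cite{CGP} controls are also required to be functions of the past of the state for which \eqref{eq:x} has a strong solution. These form a subset of $\cU$. Our minimizer will be a linear state feedback with continuous gain, so it is the unique minimizer over that subset as well.

Let $\Phi(t,s)$ be the transition matrix of $A(\cdot)$. Our standing assumption is that the Gramian
\begin{equation}\label{eq:N}
N:=\int_0^T\Phi(0,t)B(t)B(t)'\Phi(0,t)'dt
\end{equation}
is nonsingular. Following \cite{CGP}, put $W(t):=N^{-1/2}\Phi(0,t)$, $z^u:=Wx^u$ and $b:=WB$. Since $\dot W=-WA$,
\begin{equation}\label{eq:z}
dz^u=b(t)\,(u\,dt+dw),\quad z^u(0)=\zeta:=W(0)\xi.
\end{equation}
The end-point covariances become
\[
S_0:=W(0)\Sigma_0W(0)',\quad S_T:=W(T)\Sigma_TW(T)',
\]
and the running Gramian $G(t):=\int_0^tbb'\,d\tau$ satisfies
\begin{equation}\label{eq:G}
0=G(0)\le G(t)\le G(T)=I.
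\end{equation}

\begin{prop}\label{prop:suff}
Suppose that $u^*\in\cU$, with final state $y:=z^{u^*}(T)$, satisfies
\begin{equation}\label{eq:cond}
u^*(t)=b(t)'(I-K^{-1})\,\E\{y\mid\cF_t\}
\end{equation}
for some symmetric $K>0$. Let $u\in\cU$, $v:=u-u^*$ and $\delta:=\int_0^Tbv\,dt$. Then
\begin{equation}\label{eq:squares}
J(u)-J(u^*)=\E\int_0^T\|v-b'\delta\|^2dt+\E\{\delta'K^{-1}\delta\}.
\end{equation}
In particular, $u^*$ is the only minimizer of $J$ over $\cU$.
\end{prop}

\begin{IEEEproof}
Write $\Lambda:=I-K^{-1}$. We have
\[
2\,\E\int_0^T(u^*)'v\,dt=2\,\E\{y'\Lambda\delta\}=-\E\{\delta'\Lambda\delta\}.
\]
The first equality holds because $v(t)$ is $\cF_t$-measurable, so that the conditioning in \eqref{eq:cond} can be dropped. The second holds because $y$ and $z^u(T)=y+\delta$ have the same second moments. Therefore
\[
J(u)-J(u^*)=\E\Big\{\int_0^T\|v\|^2dt-\|\delta\|^2+\delta'K^{-1}\delta\Big\}.
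\]
This is \eqref{eq:squares}, since $G(T)=I$ gives $\int_0^T\|v-b'\delta\|^2dt=\int_0^T\|v\|^2dt-\|\delta\|^2$. If \eqref{eq:squares} vanishes, then $\delta=0$ by its second term, and then $v=0$ by its first.
\end{IEEEproof}

\section{Existence and uniqueness of the optimal control}\label{sec:exist}

In the absence of noise, the input $b'(K-I)\zeta$ moves the state from $\zeta$ to $K\zeta$ along the path $D_K(t)\zeta$, where
\begin{equation}\label{eq:D}
D_K(t):=I+G(t)(K-I).
\end{equation}
This is the interpolation of optimal transport over a linear system \cite{CGPot}. We keep both formulas and replace $\zeta$ by a martingale that absorbs the noise.

\begin{prop}\label{prop:family}
Let $K>0$ be symmetric. Then $D:=D_K$ is invertible on $[0,T]$. With
\[
\mu(t):=\zeta+\int_0^tD^{-1}b\,dw,
\]
the control $u_K:=b'(K-I)\mu$ has finite energy and produces the state $z_K=D\mu$. The final state $z_K(T)=K\mu(T)$ is zero-mean Gaussian with covariance $KS_0K+K$.
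\end{prop}

\begin{IEEEproof}
Suppose that $D(t)h=0$ and put $a:=(I-K)h$. Then $h=G(t)a$, and by \eqref{eq:G}
\[
h'Kh=h'h-h'a=a'\big(G(t)^2-G(t)\big)a\le0.
\]
Hence $h=0$. Thus $D^{-1}$ exists and is continuous, $\mu$ is a square-integrable Gaussian martingale, and $J(u_K)<\infty$. By the product rule,
\[
d(D\mu)=bb'(K-I)\mu\,dt+b\,dw=b\,(u_K\,dt+dw),
\]
so $D\mu$ solves \eqref{eq:z}. Finally, $DG=GD'$ gives $D^{-1}G=G(D')^{-1}$, whence
\begin{align*}
\frac{d}{dt}(D^{-1}G)&=D^{-1}bb'\big(I-(K-I)G(D')^{-1}\big)\\
&=D^{-1}bb'(D')^{-1}.
\end{align*}
The covariance of $\mu(t)-\zeta$ is therefore
\begin{equation}\label{eq:int}
\int_0^tD^{-1}bb'(D')^{-1}d\tau=D(t)^{-1}G(t).
\end{equation}
At $t=T$ this equals $K^{-1}$, so $K\mu(T)$ has covariance $K(S_0+K^{-1})K$.
\end{IEEEproof}

It remains to choose $K>0$ with
\begin{equation}\label{eq:quad}
KS_0K+K=S_T.
\end{equation}
For $Y:=S_0^{1/2}KS_0^{1/2}$ this reads $(Y+\frac12I)^2=S_0^{1/2}S_TS_0^{1/2}+\frac14I$. Hence there is exactly one positive definite solution,
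\begin{equation}\label{eq:K}
K=S_0^{-1/2}\big(R-\tfrac12I\big)S_0^{-1/2},
\end{equation}
where $R:=(S_0^{1/2}S_TS_0^{1/2}+\frac14I)^{1/2}>\frac12I$.

\begin{thm}\label{thm:main}
Let the Gramian \eqref{eq:N} be nonsingular and let $\Sigma_0,\Sigma_T>0$. Then $J$ has exactly one minimizer over $\cU$. It is the state feedback
\begin{equation}\label{eq:feedback}
u^*(t)=-B(t)'\Pi(t)x^{u^*}(t),
\end{equation}
where, with $K$ as in \eqref{eq:K},
\[
\Pi(t):=W(t)'(I-K)D_K(t)^{-1}W(t).
\]
\end{thm}

\begin{IEEEproof}
By Proposition \ref{prop:family} and \eqref{eq:quad}, $u^*:=u_K$ belongs to $\cU$. It satisfies \eqref{eq:cond} because $\E\{z_K(T)\mid\cF_t\}=K\mu(t)$, so Proposition \ref{prop:suff} applies. Substituting $\mu=D_K^{-1}Wx^{u^*}$ in $u_K$ gives \eqref{eq:feedback}.
\end{IEEEproof}

Problem \ref{problem} is now solved. In \cite{CGP} the gain is expressed through the system
\begin{subequations}\label{eq:lyap}
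\begin{align}
\dot Q&=AQ+QA'-BB',\\
\dot P&=AP+PA'+BB',\\
\Sigma_t^{-1}&=P(t)^{-1}+Q(t)^{-1}\quad\text{for }t\in\{0,T\}.\label{eq:bc}
\end{align}
\end{subequations}
The next proposition makes the translation. Together with Theorem~\ref{thm:main} it gives \cite[Theorem 8]{CGP} in its original form.

\begin{prop}\label{prop:lyap}
Under the hypotheses of Theorem \ref{thm:main}, system \eqref{eq:lyap} has a symmetric solution $(P_-,Q_-)$ that is nonsingular on $[0,T]$ if and only if $I-K$ and $K+S_0^{-1}-I$ are invertible. This solution is then unique,
\begin{align*}
Q_-(0)&=N^{1/2}S_0^{1/2}\big(S_0+\tfrac12I-R\big)^{-1}S_0^{1/2}N^{1/2},\\
P_-(0)&=\big(\Sigma_0^{-1}-Q_-(0)^{-1}\big)^{-1},
\end{align*}
and $\Pi(t)=Q_-(t)^{-1}$ on $[0,T]$.
\end{prop}

\begin{IEEEproof}
For $q:=WQW'$ and $p:=WPW'$ the differential equations say that $q=q(0)-G$ and $p=p(0)+G$. Condition \eqref{eq:bc} at $t=0$ says that, for some symmetric $X$,
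\[
q(0)^{-1}=I-X,\quad p(0)^{-1}=\hat X-I,\quad \hat X:=X+S_0^{-1}.
\]
Then $q=D_Xq(0)$ and $p=D_{\hat X}p(0)$. If these are nonsingular at $T$,
\[
q(T)^{-1}+p(T)^{-1}=X^{-1}-\hat X^{-1}=(XS_0X+X)^{-1},
\]
so \eqref{eq:bc} at $t=T$ says that $X$ solves \eqref{eq:quad}.

If the two matrices in the statement are invertible, we may take $X=K$. Then $X,\hat X>0$, so $q$ and $p$ are nonsingular by Proposition~\ref{prop:family}. Moreover $Q^{-1}=W'q^{-1}W=\Pi$, and $Q(0)=N^{1/2}(I-K)^{-1}N^{1/2}$ is the stated matrix.

Conversely, take any symmetric nonsingular solution. The symmetric matrix $I+G^{1/2}(X-I)G^{1/2}$ has determinant $\det D_X\ne0$ and moves continuously from $I$ to $X$. Hence $X>0$, and so $X=K$.
\end{IEEEproof}

\begin{remark}
The two invertibility conditions say precisely that the formulas for $Q_-(0)$ and $P_-(0)$, which are those of \cite[Proposition 4]{CGP}, make sense. They are tacit in that statement and can fail, as Section \ref{sec:examples} shows. Theorem \ref{thm:main} needs neither.
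\end{remark}

\begin{remark}
The second pair $(P_+,Q_+)$ of \cite{CGP} is obtained by taking for $X$ the matrix \eqref{eq:K} with $-R$ in place of $R$. Then $X<0$ and $\hat X<0$, so by the continuity argument above both $Q_+$ and $P_+$ become singular in $(0,T)$.
\end{remark}

\section{Relative entropy of the optimal evolution}\label{sec:entropy}

Formula \eqref{eq:int} also yields the second theorem of \cite{CGP}. As in that paper, we show that the optimal and the uncontrolled evolutions have the same pinned process. We then use the classical fact that a density of product form identifies the entropy minimizer \cite{Cs}. Note that the uncontrolled evolution is $z_I$, the case $K=I$ of Proposition \ref{prop:family}.

\begin{lemma}\label{lemma:pin}
For every symmetric $K>0$, the process
\[
\beta(t):=z_K(t)-z_K(0)-G(t)\big(z_K(T)-z_K(0)\big)
\]
is independent of $(z_K(0),z_K(T))$, and its law does not depend on $K$.
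\end{lemma}

\begin{IEEEproof}
Write $z_K=D_K\zeta+\nu$, where $\nu:=D_K(\mu-\zeta)$ is zero-mean Gaussian and independent of $\zeta$. By \eqref{eq:D}, $\beta(t)=\nu(t)-G(t)\nu(T)$. By \eqref{eq:int}, for $s\le t$,
\[
\E\{\nu(s)\nu(t)'\}=G(s)D_K(t)'=G(s)+G(s)(K-I)G(t).
\]
In particular $\E\{\nu(s)\nu(T)'\}=G(s)K$, and $\nu(T)$ has covariance $K$. It follows that $\E\{\beta(s)\nu(T)'\}=0$ and $\E\{\beta(s)\beta(t)'\}=G(s)(I-G(t))$. Joint Gaussianity gives both claims.
\end{IEEEproof}

For laws on $C([0,T];\mR^n)$ let $\cS(\cPt,\cP):=\int\log(d\cPt/d\cP)\,d\cPt$ if $\cPt\ll\cP$, and $\cS(\cPt,\cP):=+\infty$ otherwise.

\begin{thm}\label{thm:entropy}
Under the hypotheses of Theorem \ref{thm:main}, let $\cP$ and $\cP^*$ be the laws of \eqref{eq:x} for $u=0$ and $u=u^*$. Then $\cP^*$ is the only minimizer of $\cS(\cdot,\cP)$ among laws with marginals $\rho_0$ at time $0$ and $\rho_T$ at time $T$.
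\end{thm}

\begin{IEEEproof}
Relative entropy is unchanged by the bijection $x\mapsto z=Wx$ of path space. A path $z$ is determined by $z(0)$, $z(T)$ and $\beta$, so by Lemma \ref{lemma:pin} the derivative $d\cP^*/d\cP$ is the ratio of the two densities of $(z(0),z(T))$. The initial laws agree. Given $z(0)$, the vector $z(T)$ is Gaussian with mean $Kz(0)$ and covariance $K$ under $\cP^*$, and with mean $z(0)$ and covariance $I$ under $\cP$. The mixed terms in the two exponents cancel, leaving
\begin{align*}
2\log\frac{d\cP^*}{d\cP}={}&z(0)'(I-K)z(0)\\
&+z(T)'(I-K^{-1})z(T)-\log\det K.
\end{align*}
Thus $\cP^*$ and $\cP$ are equivalent, and $\log(d\cP^*/d\cP)$ has the same finite mean under every law $\cPt$ with the prescribed marginals, $\cP^*$ included. Consequently
\[
\cS(\cPt,\cP)=\cS(\cPt,\cP^*)+\cS(\cP^*,\cP),
\]
and $\cS(\cPt,\cP^*)>0$ unless $\cPt=\cP^*$.
\end{IEEEproof}

\section{Illustrative examples}\label{sec:examples}

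\subsection{A Brownian particle}

Take $dx=u\,dt+dw$ in one dimension, with $T=1$. Then $W=1$, $G(t)=t$, and
\[
K=\frac{\sqrt{1+4\Sigma_0\Sigma_T}-1}{2\Sigma_0},\qquad
u^*(t)=\frac{K-1}{1+t(K-1)}\,x(t).
\]
For $(\Sigma_0,\Sigma_T)=(1,2)$ we find $K=1$ and $u^*=0$, and $Q_-$ does not exist. For $(\Sigma_0,\Sigma_T)=(2,1)$ we find $K=\frac12$ and $u^*(t)=-x(t)/(2-t)$. Here $K+S_0^{-1}-1=0$, and $P_-$ does not exist. Both exceptional cases of Proposition \ref{prop:lyap} therefore occur.

\subsection{An inertial particle with intermittent forcing}

Let $dx_1=x_2\,dt$ and $dx_2=\gamma(t)(u\,dt+dw)$, where $\gamma$ is continuous and not identically zero. Then
\[
N=\int_0^T\gamma(t)^2\begin{bmatrix}t^2&-t\\-t&1\end{bmatrix}dt>0,
\]
because a nonzero affine function of $t$ cannot vanish on an interval. Theorems \ref{thm:main} and \ref{thm:entropy} apply even if $\gamma$ vanishes on a subinterval, in which case the controllability hypothesis of \cite{CGP} fails.

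\section{Concluding remarks}

Minimum-energy steering between nondegenerate Gaussian distributions is governed by a single matrix $K>0$. In normalized coordinates, the optimal final state is $K$ times the initial state plus independent noise of covariance $K$, which explains the quadratic equation \eqref{eq:quad}. The positivity of $K$ keeps the gain finite and makes the excess energy \eqref{eq:squares} positive. The evaluation \eqref{eq:int} depends on control and noise sharing the matrix $B$; for different channels we refer to \cite{LT}.

\end{document}
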